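# Flocks from Their Snapshots: The Density Generically Determines the Velocity and the Interaction Law in Nonlocal Alignment Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the density of a flock determines its velocity. In two or more dimensions the continuity equation leaves the divergence-free part of the momentum undetermined, yet physics-informed generative models recover the whole velocity field from unpaired snapshots. We prove that such recovery is generically unique for the fractional Euler alignment system on the torus. Consider a smooth flock that relaxes to a traveling profile. Unless the profile is exceptional, the density on an arbitrarily short time interval determines the velocity at all times, the coupling strength and the fractional order. In two dimensions this holds among all smooth solutions, including those defined only during the observation. The exceptional profiles form a meagre set, and have probability zero under random Fourier series with arbitrarily fast decay. When the interaction law is known, it suffices that one explicit operator has simple spectrum. We also show that equally spaced snapshots, however far apart, distinguish relaxing flocks of the same mean velocity under the same conditions. Finally, we give counterexamples showing that some profiles must be excluded.

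## Introduction

Inferring dynamics from snapshots of an ensemble usually starts from the continuity equation $\partial_t\rho+\nabla\cdot(\rho u)=0$. The curve $t\mapsto\rho(t)$ determines $\nabla\cdot(\rho u)$, and this determines $u$ if $u$ is known to be a gradient. The velocity of a flock need not be a gradient. It is an independent state variable with its own unknown initial value, and the density can miss it entirely. For example, these two flocks have the same snapshots:

- $\rho=1$ and $u=0$.
- $\rho=1$ and $u=(0,e^{-t}\sin x_1)$, which solves the alignment equations for every fractional order.

Nevertheless, Yang, Daskalakis and Karniadakis [1] numerically recovered the velocity field and the fractional order of a two-dimensional Cucker–Smale flock [2] from positions alone. They used no velocity data and no initial condition. This raises a question: *can a flock with a typical shape hide any motion from its density?*

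We show that it cannot. The density depends analytically on time in a weak sense, so two flocks that look the same briefly look the same forever. As they relax, the normalized difference of their velocities accumulates at an eigenfunction of the alignment operator. That eigenfunction must have divergence-free momentum, which is an overdetermined condition and fails for a typical profile.

Earlier work on learning such flocks is computational. Mao, Li and Karniadakis [3] fit the fractional order to velocity data, and Mavridis, Tirumalai and Baras [4] fit a parametric kernel to densities. Both solve the equations forward from a known initial state. Identifiability theorems are available for first-order dynamics, including mean-field interaction kernels [5] and gradient-flow stochastic equations [6]. Botvinick-Greenhouse and Yang [7] recover a general vector field from its weighted divergences against several densities. In those results the unknown kernel or field stays the same from one observation to the next. Here the unknown field changes in time, and only one density is seen at each instant. We know of no earlier uniqueness theorem for this problem when $d\ge2$.

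## Problem Setup

Let $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$ with $d\ge2$. For $0<\alpha<2$, let $\Lambda^\alpha=(-\Delta)^{\alpha/2}$, with kernel $J(z)=C_{d,\alpha}|z|^{-d-\alpha}$. Write $\delta_zf(x)=f(x+z)-f(x)$, and define the alignment operator

$$A^\alpha_\rho f=\Lambda^\alpha(\rho f)-f\Lambda^\alpha\rho=-\,\mathrm{p.v.}\int_{\mathbb R^d}\delta_zf(x)\,\rho(x+z)J(z)\,dz .$$

It acts componentwise on vector fields. We drop the superscript when $\alpha$ is fixed. The mean-field model used in [1] is the fractional Euler alignment system [8, 9]:

$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_tu+u\cdot\nabla u=-\kappa A^\alpha_\rho u. \tag{1}$$

We treat the coupling strength $\kappa>0$ as a second unknown parameter.

A *flock* is a $C^\infty$ solution of (1) with $\rho>0$. Its mean velocity $\bar u=\int\rho u/\int\rho$ is conserved, and a Galilean change of frame makes it zero. Smooth data generate a unique local flock, which continues as long as $\|\nabla u\|_\infty$ stays bounded [10, Section 2].

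A flock on $[t_0,\infty)$ is *relaxing* if $\|u(t)-\bar u\|_{C^k}$ decays exponentially for every $k$. In the moving frame its flow map then converges in $C^\infty$ to a diffeomorphism. Hence

$$\rho(t,x+\bar ut)\to r(x)\quad\text{in }C^\infty$$

for a smooth positive function $r$, which we call the *profile*.

The operator $A_r^\alpha$ is elliptic with principal symbol $r|\xi|^\alpha$. It is self-adjoint and nonnegative on $L^2(r\,dx)$, and its kernel consists of the constants. An *$\alpha$-mode* of $r$ is a smooth field $f:\mathbb T\to\mathbb R^d$, possibly zero, with $A_r^\alpha f=\lambda f$ for some $\lambda\in\mathbb R$. The mode is *hidden* if $f\neq0$ and $\nabla\cdot(rf)=0$.

We call $r$ *exceptional* if there are $\alpha,\alpha'\in(0,2)$, an $\alpha$-mode $f$ and an $\alpha'$-mode $f'$ such that $\nabla\cdot(rf)=\nabla\cdot(rf')$ and

$$\text{either } f\ne f',\qquad\text{or } \alpha\neq\alpha' \text{ and } f \text{ is not constant}. \tag{2}$$

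Taking $f'=0$ shows that a profile with a hidden mode is exceptional.

## Identifiability from Snapshots

Let $(\rho,u)$ be a relaxing flock on $[0,\infty)$ with parameters $(\kappa,\alpha)$ and profile $r$. Let $(\rho',u')$ be a flock on an interval $I\subset[0,\infty)$ with parameters $(\kappa',\alpha')$. Suppose that $\rho'(t_n)=\rho(t_n)$ at distinct positive times $t_1,t_2,\ldots\in I$. We consider two scenarios of observations.

- **Scenario 1 (a short clip).** The $t_n$ accumulate at an interior point of $I$. If $d\ge3$ and $\alpha'\le1$, we also assume that the second flock is relaxing.
- **Scenario 2 (sparse snapshots).** We have $t_n\to\infty$ and $\sum_n1/t_n=\infty$, and the second flock is relaxing with $\bar u'=\bar u$.

**Theorem 1.** *In either scenario the following hold.*

*(a) If $(\kappa',\alpha')=(\kappa,\alpha)$ and $r$ has no hidden $\alpha$-mode, then $(\rho',u')=(\rho,u)$ on $I$. There is no hidden $\alpha$-mode if every eigenvalue of $A_r^\alpha$ on scalar functions is simple.*

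*(b) If $r$ is not exceptional, then $(\rho',u')=(\rho,u)$ on $I$. Moreover $(\kappa',\alpha')=(\kappa,\alpha)$, unless $u\equiv\bar u$.*

The proof is in the supplementary information, sections S1–S4. Neither velocity is assumed small. The case $u\equiv\bar u$ must be excluded from the last assertion because the alignment force then vanishes. Scenario 2 includes $t_n=n\Delta$ for every $\Delta>0$. Section S7 gives counterexamples when the conditions on $r$ or on $\bar u'$ are removed.

## Generic Flocks

The condition in Theorem 1(b) involves only the final shape of the flock. Almost every shape satisfies it.

**Theorem 2.**

*(a) The exceptional profiles form a meagre subset of the positive functions in $C^\infty(\mathbb T)$.*

*(b) Let $h=\sum_j\xi_je_j$, where $(e_j)$ is the real Fourier basis and the $\xi_j$ are independent random variables with Lebesgue densities. If the series converges in $C^\infty$ almost surely, then $e^h$ is almost surely not exceptional.*

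*(c) Fix $(\kappa,\alpha)$. Every state with smooth positive density and constant velocity has a neighborhood in $C^\infty\times C^\infty$ in which all initial data generate relaxing flocks. In this neighborhood, the data that lead to an exceptional profile form a meagre set. Also, every smooth positive function is the profile of a relaxing flock with nonconstant velocity.*

The proof is in sections S5 and S6. Part (b) allows arbitrarily fast decay of the coefficients, so it covers real-analytic profiles. Global existence and exponential flocking near aligned states are due to Shvydkoy [10]. What part (c) adds is control of the map from the initial data to the profile.

## Summary and Discussion

We have shown that the density of a generic relaxing flock determines its full state and both parameters of its interaction law. In particular, it determines the velocity before the first snapshot, as was observed numerically in [1].

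The results concern exact densities at infinitely many times, on the torus and without vacuum. The experiments in [1] use sixteen snapshots of a compactly supported particle system with a clipped kernel, and are not literally covered. We prove no stability estimate. It also remains open whether two different planar flocks with the same parameters can share a density that has no continuous translation symmetry.

## Supplementary Information

### S1. Analyticity of the Density in Time

Let $X(t,a)=a+Y(t,a)$ be a flow map of $u$. Let $\varrho$ be the fixed density that $X(t)$ pushes forward to $\rho(t)$, and let $V=u\circ X$. A change of variables gives $(A_\rho w)\circ X=A_\varrho[Y](w\circ X)$, where

$$\int\varrho\,W\cdot A_\varrho[Y]V=\frac12\int_{\mathbb T}\int_{\mathbb R^d}\varrho(a)\varrho(a+z)\,J(z+\delta_zY)\,\delta_zV\cdot\delta_zW\,dz\,da. \tag{3}$$

Fix an integer $m>d/2+1$, and put $E_\pm=H^{m\pm\alpha/2}$.

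**Lemma 1.** *The map $(\varrho,Y)\mapsto A_\varrho[Y]\in\mathcal L(E_+,E_-)$ is analytic for positive $\varrho\in C^m$ and for $Y$ in a small complex ball about $0$ in $E_+$.*

*Proof.* Let $\omega(z)=\min(|z|,1)$, so that $\int\omega^2J<\infty$. Let $\mathfrak B$ be the space of functions $k(a,z)$ with finite norm

$$\|k\|_\infty+\Big(\int\|k(\cdot,z)\|_{H^m}^2\,\omega^2J\,dz\Big)^{1/2}.$$

The inequality $\|kl\|_{H^m}\le C(\|k\|_\infty\|l\|_{H^m}+\|l\|_\infty\|k\|_{H^m})$ makes $\mathfrak B$ a unital Banach algebra, up to an equivalent norm. The linear map $Y\mapsto\delta_zY/\omega$ is bounded from $E_+$ to $\mathfrak B$, because $E_+\subset C^1$ and $\int\|\delta_zY\|_{H^m}^2J\,dz=2\|\Lambda^{\alpha/2}Y\|_{H^m}^2$. Therefore

$$\frac{J(z+\delta_zY)}{J(z)}=\Big(1+\frac{2z\cdot\delta_zY+\delta_zY\cdot\delta_zY}{|z|^2}\Big)^{-(d+\alpha)/2}$$

is a convergent power series in $\mathfrak B$ for small $Y$.

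The right side of (3) thus equals $\iint\omega\,g\cdot\delta_zW\,J$, where $g\in\mathfrak B$ is analytic in $(\varrho,Y)$ and bounded linear in $V\in E_+$. Replace $W$ by $\partial^\beta W$ with $|\beta|\le m$, and integrate by parts in $a$. By Cauchy–Schwarz, the result is at most $C\|g\|_{\mathfrak B}\|W\|_{H^{\alpha/2}}$. Hence $\|\varrho A_\varrho[Y]V\|_{E_-}\le C\|g\|_{\mathfrak B}$. Finally, multiplication by $1/\varrho\in C^m$ is bounded on $E_-$. ∎

Put $\Pi_\varrho V=\int\varrho V/\int\varrho$ and $L_\varrho[Y]=\kappa(A_\varrho[Y]+\Pi_\varrho)$. A flock with $\bar u=0$ satisfies

$$\dot Y=V,\qquad\dot V+L_\varrho[Y]V=0. \tag{4}$$

For smooth $\varrho$, the operator $L=L_\varrho[0]$ is elliptic and self-adjoint on $L^2(\varrho\,da)$, with least eigenvalue $\mu>0$. Thus $\|L^{s/\alpha}V\|\asymp\|V\|_{H^s}$ for $s\ge0$.

For $0<\varepsilon<1$, let $\Sigma_\varepsilon=\{\tau\in\mathbb C:\frac12<|\tau|<2,\ \operatorname{Re}\tau>\varepsilon|\tau|\}$. If $\tau\in\Sigma_\varepsilon$ and $0\le\eta\le\mu\varepsilon/4$, every eigenvalue $\ell$ of $L$ satisfies $\operatorname{Re}(\tau\ell)-\eta\ge\varepsilon\ell/4$. Expansion in eigenfunctions shows that the solution of $\dot W+\tau LW=F$ for $s>0$ obeys

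$$\|e^{\eta s}W\|_{L^2(E_+)}\le C\varepsilon^{-1/2}\|W(0)\|_{H^m}+C\varepsilon^{-1}\|e^{\eta s}F\|_{L^2(E_-)}. \tag{5}$$

The next proof uses Angenent's parameter trick [11]. For analyticity of trajectories in inviscid fluid models, see [12].

**Lemma 2.** *(a) For any flock, the Fourier coefficients of $\rho(t)$ are real analytic in the interior of its time interval.*

*(b) For a relaxing flock with $\bar u=0$, each coefficient extends to a bounded holomorphic function on $\Omega=\{\operatorname{Re}t>C_0\log(2+|t|)\}$, for some $C_0$.*

*Proof.* The coefficients are $\int e^{-ik\cdot(a+Y(t,a))}\varrho(a)\,da$, so it suffices to prove both claims for $Y(t)\in E_+$.

(a) We may assume $\bar u=0$. Fix an interior time $t_*$, and choose labels with $Y(t_*)=0$. For small $T$, put $t_0=t_*-T/2$. For real $\tau$ near $1$, the function $W_\tau(s)=V(t_0+\tau s)$ solves

$$\dot W+\tau L_\varrho\Big[Y(t_0)+\tau\int_0^sW\Big]W=0,\qquad W(0)=V(t_0).$$

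By Lemma 1, this equation is analytic in $\tau$ and in $W\in L^2(0,T;E_+)\cap H^1(0,T;E_-)$.

Its linearization in $W$ at $(1,W_1)$ differs from $\partial_s+L$ by an operator $L^2(E_+)\to L^2(E_-)$ of norm $O(T)$. Indeed, $\|Y\|_{E_+}=O(T)$, $\|W_1\|_{L^2(E_+)}=O(\sqrt T)$, and $\|\int_0^sW\|_{E_+}\le\sqrt T\|W\|_{L^2(E_+)}$. By (5), the linearized initial value problem is invertible for small $T$. The implicit function theorem shows that $W_\tau$ is analytic in $\tau$. So is $Y(t_0+\tau T/2)=Y(t_0)+\tau\int_0^{T/2}W_\tau$.

(b) Label particles by their final positions, so that $\varrho=r$ and $Y(t)=-\int_t^\infty V$. Choose $0<\gamma\le\mu$ with $\|V(t)\|_{E_+}\le Ce^{-\gamma t}$. For large $T$, put $\varepsilon=e^{-\gamma T/3}$, $\eta=\gamma\varepsilon/4$ and $\|W\|_*=\|e^{\eta s}W\|_{L^2(0,\infty;E_+)}$. For $\tau\in\Sigma_\varepsilon$, consider

$$\dot W+\tau LW=\tau\Big(L-L_r\Big[-\tau\int_s^\infty W\Big]\Big)W,\qquad W(0)=V(T).$$

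We have $\|\int_s^\infty W\|_{E_+}\le C\varepsilon^{-1/2}\|W\|_*$. By (5) and Lemma 1, the associated fixed-point map has Lipschitz constant at most $Cc$ on the ball $\|W\|_*\le c\varepsilon^{3/2}$. It sends $0$ to an element of norm at most $C\varepsilon^{5/2}$. For small fixed $c$ and large $T$, it is therefore a contraction of this ball. Its fixed point $W_\tau$ is holomorphic in $\tau$.

For real $\tau$, the function $V(T+\tau s)$ solves the same problem and has norm $O(\varepsilon^3)$, so it equals $W_\tau$. Hence $Y(T+\tau s)=-\tau\int_s^\infty W_\tau$ extends $Y$ holomorphically to $T+s\Sigma_\varepsilon$ for each $s>0$, with norm at most $C\varepsilon$.

Nonempty overlaps of these regions are connected and contain real intervals. The extensions therefore agree on the sector $\operatorname{Re}(t-T)>\varepsilon|t-T|$. For the same reason, the extensions to different sectors agree. Taking $T=\frac12\operatorname{Re}t$ shows that the sectors cover $\Omega$ when $C_0$ is large. ∎

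### S2. Continuing the Second Flock

In Scenario 1, the second flock might a priori blow up after the observation. We exclude this with the nonlinear maximum principle of Constantin and Vicol [13] and the divergence identity for (1), both used in [10].

**Lemma 3.** *Let $\rho$ be the density of a relaxing flock on $[0,\infty)$. Let $(\rho,v)$ be a flock on a subinterval, with parameters $(\kappa',\alpha')$. If $d=2$ or $\alpha'>1$, then it extends forward in time to a relaxing flock with density $\rho$.*

*Proof.* Start from any time in the subinterval and take the maximal forward extension. Its density is $\rho$ by Lemma 2(a). Thus $1/\rho$ and all space-time derivatives of $\rho$ are uniformly bounded. The maximum principle bounds $\|v\|_\infty$. In this proof, $A$, $\Lambda$ and $J$ have order $\alpha'$.

Put $\mathcal Dg(x)=\int|\delta_zg(x)|^2J\,dz$. We use two pointwise bounds:

$$|A_\sigma g|\le C\|\sigma\|_{C^1}\big(\|g\|_\infty+|\nabla g|+\sqrt{\mathcal D\nabla g}\big),\qquad \|g\|_\infty^{\alpha'}\,\mathcal D\nabla g\ge c|\nabla g|^{2+\alpha'}. \tag{6}$$

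For the first, the region $|z|>1$ gives the term $\|g\|_\infty$. For $|z|\le1$, write $\delta_zg=z\cdot\nabla g+\int_0^1z\cdot\delta_{sz}\nabla g\,ds$. In the linear term, oddness lets us replace $\sigma(x+z)$ by $\delta_z\sigma$. For the remainder, use Cauchy–Schwarz and $\int|\delta_{sz}\nabla g|^2J\,dz=s^{\alpha'}\mathcal D\nabla g$.

For the second, compare $\nabla g$ with its mollification at scale $\varepsilon$. This gives $|\nabla g|\le C\|g\|_\infty/\varepsilon+C\varepsilon^{\alpha'/2}\sqrt{\mathcal D\nabla g}$, and we optimize in $\varepsilon$.

We now bound $G=\nabla^kv$ uniformly by induction on $k\ge1$. Differentiate (1), and use

$$2G\cdot A_\rho G=A_\rho|G|^2+\int\rho(x+z)|\delta_zG|^2J\,dz.$$

The terms $A_{\nabla^{k-j}\rho}\nabla^jv$ are controlled by (6) when $j=k-1$, and by $C\|v\|_{C^k}$ when $j\le k-2$. For $k\ge2$, the commutator with $v\cdot\nabla$ is $O(1+|G|)$. At a maximum point of $|G|$ we therefore have

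$$\tfrac12\partial_t|G|^2\le-c\,\mathcal DG+C|G|\big(1+|G|+\sqrt{\mathcal DG}\big). \tag{7}$$

When $k=1$ there is an additional term $|G||G^2|$, where $G^2$ is the matrix square. If $\alpha'>1$, it is absorbed, up to a constant, by the second bound in (6).

If $d=2$, put $D_t=\partial_t+v\cdot\nabla$ and $F=D_tv=-\kappa'A_\rho v$. Both

$$\operatorname{tr}G=-D_t\log\rho\qquad\text{and}\qquad\nabla\cdot F=\kappa'\big(\Lambda\partial_t\rho+v\cdot\nabla\Lambda\rho+(\operatorname{tr}G)\Lambda\rho\big)$$

are bounded. Also $D_t\operatorname{tr}G=-F\cdot\nabla\log\rho+O(1)$. Hence

$$\operatorname{tr}(G^2)=\nabla\cdot F-D_t\operatorname{tr}G=O(1+|F|).$$

The Cayley–Hamilton identity gives $|G^2|\le C(1+|G|+|F|)$. By the first bound in (6), the additional term has the form already allowed in (7).

In all cases, Young's inequality and (6) give $\partial_t|G|^2\le C-c|G|^{2+\alpha'}$ at maximum points. Thus every $C^k$ norm of $v$ is uniformly bounded, and the flock is global. Finally,

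$$\frac d{dt}\int\rho|v-\bar v|^2=-\kappa'\iint\rho(x)\rho(x+z)|\delta_zv|^2J\le-c\int\rho|v-\bar v|^2.$$

Interpolation gives exponential decay in every $C^k$. ∎

### S3. Relaxation Selects a Mode

We adapt the Dirichlet quotient argument of Foias and Saut [14]. Write $\|w(t)\|^2=\int\rho(t)|w(t)|^2$.

**Lemma 4.** *Let $(\rho,u)$ be relaxing with $\bar u=0$ and profile $r$. Let $w\not\equiv0$ be a smooth solution of*

$$\partial_tw+u\cdot\nabla w+\kappa A_\rho w=Bw,$$

*where the matrix field $B$ decays exponentially in $L^\infty$. Then $w(t)\ne0$ for all large $t$, and $t^{-1}\log\|w(t)\|\to-\kappa\lambda$ for some $\lambda\ge0$.*

*Moreover, there is a function $R\ge0$, integrable near infinity, with the following property. If $s_n\to\infty$ and $R(s_n)\to0$, then a subsequence of $w(s_n)/\|w(s_n)\|$ converges in $L^2$ to a nonzero mode with eigenvalue $\lambda$.*

*Proof.* Label particles by their final positions, and put $W=w\circ X$. Then $\dot W+\mathcal AW=\tilde BW$, where $\mathcal A(t)=\kappa A_r[Y(t)]$ and $\tilde B=B\circ X$. The operator $\mathcal A(t)$ is symmetric on the fixed space $L^2(r\,da)$. Let $a_t$ be its quadratic form. By (3), $|\dot a_t|\le\beta a_t$ with $\beta=(d+\alpha)\|\nabla u\|_\infty$.

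While $W\neq0$, set

$$Z=W/\|W\|,\qquad N=a_t(Z),\qquad R=\|(\mathcal A-N)Z\|^2,\qquad b=\|B\|_\infty.$$

Then $\dot Z=-(\mathcal A-N)Z+\tilde BZ-(\tilde BZ,Z)Z$. Since $(Z,\dot Z)=0$,

$$\dot N=\dot a_t(Z)+2\big((\mathcal A-N)Z,\dot Z\big)\le\beta N-2R+2b\sqrt R\le\beta N-R+b^2.$$

The functions $\beta$ and $b^2$ are integrable, so $N$ is bounded. The identity $\frac d{dt}\log\|W\|=-N+(\tilde BZ,Z)$ then shows that $W$ cannot reach zero. The same inequality now shows that $R$ is integrable and that $N$ converges. Calling the limit $\kappa\lambda$ gives the stated decay rate.

The bound on $N$ makes $Z(s_n)$ bounded in $H^{\alpha/2}$. A subsequence converges weakly there, and strongly in $L^2$, to some $f$ of norm one. Since $Y\to0$ in $C^1$, the ratio $J(z+\delta_zY)/J(z)$ tends uniformly to $1$. We can therefore pass to the limit in the weak form of $(\mathcal A-N)Z\to0$, which gives $A_rf=\lambda f$. Ellipticity makes $f$ smooth. Finally, $w/\|w\|=Z\circ X^{-1}$ has the same limit. ∎

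### S4. Proof for Theorem 1

**Lemma 5.** *If all scalar eigenvalues of $A_r^\alpha$ are simple, then $r$ has no hidden $\alpha$-mode.*

*Proof.* A hidden mode would have the form $f=cg$, with $c\in\mathbb R^d\setminus\{0\}$ and $g$ a scalar eigenfunction. Put $\partial_c=c\cdot\nabla$, $p=rg$ and $q=(\Lambda^\alpha r+\lambda)/r$. Then

$$\Lambda^\alpha p=qp,\qquad\partial_cp=0,\qquad(\Lambda^\alpha-q)r=-\lambda.$$

The first two identities give $p\,\partial_cq=0$.

The function $p$ cannot vanish on an open set. This is the classical antilocality of $\Lambda^\alpha$, going back to Riesz [15], and we recall the proof for periodic functions. On such a set $\Lambda^\alpha p=0$ too, so $\int p(y)|x-y|^{-d-\alpha}dy=0$. Applying powers of $\Delta_x$ inserts any power of $|x-y|^{-2}$ into this integral. The Weierstrass theorem then gives $e^{t\Delta}p(x)=0$ for all $t>0$. Hence each projection of $p$ onto an eigenspace of $\Delta$ vanishes on the open set. These projections are trigonometric polynomials, so $p=0$, a contradiction.

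It follows that $\partial_cq=0$, and thus $(\Lambda^\alpha-q)\partial_cr=0$. By simplicity, $\partial_cr$ is a multiple of $p$. But $\int p\,\partial_cr=-\int r\,\partial_cp=0$, so $\partial_cr=0$.

Now $\partial_c$ commutes with $A_r$ and is skew-symmetric on $L^2(r\,dx)$. It therefore annihilates each real one-dimensional eigenspace. These span a dense subspace, so $\partial_c=0$, which is absurd. ∎

*Proof of Theorem 1.* We work in the frame where $\bar u=0$.

**Equality of the densities.** In Scenario 1, Lemma 2(a) gives $\rho'=\rho$ on $I$. By Lemma 3 or by assumption, we may take the second flock to be relaxing, with density $\rho$.

In Scenario 2, let $\varphi$ be a Fourier coefficient of $\rho-\rho'$. It is bounded and holomorphic on a domain $\Omega$ as in Lemma 2(b). For large $C_1$, the map $\zeta\mapsto\zeta+\sqrt\zeta+C_1$ sends the right half-plane into $\Omega$. Its composition with $\varphi$ has positive zeros $\zeta_n\to\infty$ with $\zeta_n\le t_n$. These violate the Blaschke condition, so $\varphi$ vanishes for large real $t$. Lemma 2(a) again gives $\rho'=\rho$ on $I$.

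In both scenarios we now have $\nabla\cdot(\rho u)=\nabla\cdot(\rho u')$.

**Part (a).** The difference $w=u-u'$ satisfies

$$\partial_tw+u\cdot\nabla w+\kappa A_\rho w=-(w\cdot\nabla)u',\qquad\nabla\cdot(\rho w)=0.$$

If $w\not\equiv0$, Lemma 4 produces a nonzero mode $f$ with $\nabla\cdot(rf)=0$. This is excluded by assumption. The criterion by simple eigenvalues is Lemma 5.

**Part (b).** Both $\rho(t)$ and $\rho(t,\cdot+\bar u't)$ converge uniformly, so $r(\cdot+\bar u't)$ converges. For each $s$,

$$\|r(\cdot+\bar u's)-r\|_\infty=\|r(\cdot+\bar u'(t+s))-r(\cdot+\bar u't)\|_\infty\to0\quad\text{as }t\to\infty.$$

Hence $\bar u'\cdot\nabla r=0$. A nonzero $\bar u'$ would be a hidden mode with eigenvalue zero, so $\bar u'=0$.

Suppose that $u$ and $u'$ are not both identically zero. Apply Lemma 4, with $B=0$, to each nonzero velocity along its own flow. Choose $s_n\to\infty$ along which the sum of the functions $R$ tends to zero. Along a subsequence,

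$$\frac{(u,u')}{\|u\|+\|u'\|}(s_n)\to(f,f')\quad\text{in }L^2,$$

where $f$ is an $\alpha$-mode and $f'$ is an $\alpha'$-mode. They are not both zero, and they satisfy $\int rf=\int rf'=0$ and $\nabla\cdot(rf)=\nabla\cdot(rf')$.

Since $r$ is not exceptional, $f=f'$. This field is nonzero and has mean zero, so it is not constant. Therefore $\alpha=\alpha'$, and the two eigenvalues equal the same $\lambda>0$. Also $\|u(s_n)\|/\|u'(s_n)\|\to1$, so the decay rates $\kappa\lambda$ and $\kappa'\lambda$ agree. Thus $\kappa=\kappa'$, and part (a) gives $u=u'$. ∎

### S5. Proof for Theorem 2(a) and (b)

We follow the transversality approach to generic spectral properties [16]. The idea of contradicting a finite-rank condition by computing a principal symbol comes from Henry [17].

Write $r=e^h$ with $h\in C^2(\mathbb T)$. Let $y=(\alpha,\lambda,p,\alpha',\lambda',p')$, where $p=rf$ and $p'=rf'$ lie in $L^2(\mathbb T;\mathbb R^d)$. With $q=(\Lambda^\alpha r+\lambda)/r$, and $q'$ defined likewise, put

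$$\Phi(h,y)=\begin{pmatrix}p-(1+\Lambda^\alpha)^{-1}((1+q)p)\\ p'-(1+\Lambda^{\alpha'})^{-1}((1+q')p')\\ (1-\Delta)^{-1/2}\,\nabla\cdot(p-p')\end{pmatrix}\in L^2 .$$

This map is $C^1$, because $\Lambda^\alpha:C^2\to C^0$ and $(1+\Lambda^\alpha)^{-1}:L^2\to L^2$ depend smoothly on $\alpha\in(0,2)$. Its first component is $(1+\Lambda^\alpha)^{-1}(A^\alpha_rf-\lambda f)$.

Let $\mathcal Z$ be the set of zeros at which $h$ is smooth and (2) holds. At such points $f$ and $f'$ are smooth by ellipticity. The projection of $\mathcal Z$ to $h$ consists exactly of the logarithms of exceptional profiles.

In the variables $(p,p')$, the first two components of $D_y\Phi$ are the identity plus a compact operator. Hence $D_y\Phi$ has finite-dimensional kernel and closed range.

**Lemma 6.** *At each point of $\mathcal Z$, the closed subspace $S=\{\dot h\in C^2:D_h\Phi\,\dot h\in\operatorname{ran}D_y\Phi\}$ has infinite codimension.*

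*Proof.* For $\dot h\in S$, choose $\dot y$ with $D\Phi(\dot h,\dot y)=0$. Put $\sigma=r\dot h$, and define $\dot f$ by $\dot p=\sigma f+r\dot f$. In the sense of distributions,

$$(A_r^\alpha-\lambda)\dot f=-[\Lambda^\alpha,f]\sigma-\dot\alpha\,(\partial_\alpha A_r^\alpha)f+\dot\lambda f.$$

Let $\mathcal G$ be the generalized inverse of the elliptic operator $A_r^\alpha-\lambda$. It is a pseudodifferential operator with principal symbol $r^{-1}|\xi|^{-\alpha}$. Modulo a fixed finite-dimensional space of smooth fields, $\dot f=P\sigma$, where $P=-\mathcal G[\Lambda^\alpha,f]$. The operator $P$ has order $-1$ and principal symbol

$$\frac{i\alpha\,(\xi\cdot\nabla)f}{r|\xi|^2}.$$

Define $P'$ in the same way. The last component of the linearized equation shows that

$$Q\sigma:=\nabla\cdot\big(\sigma(f-f')+r(P-P')\sigma\big)$$

lies in a fixed finite-dimensional space. If $S$ had finite codimension, $Q$ would have finite rank on $C^\infty$.

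If $f\ne f'$, then $Q$ has order $1$, with the nonzero principal symbol $i\xi\cdot(f-f')$. If $f=f'$, it has order $0$, with principal symbol

$$-(\alpha-\alpha')\sum_{i,j}\frac{\xi_i\xi_j\,\partial_jf_i}{|\xi|^2}.$$

This is nonzero by (2), since a periodic field with zero symmetric gradient is constant.

In either case, let $\nu$ be the order, and choose $k\in\mathbb Z^d\setminus\{0\}$ at which the symbol does not vanish identically in $x$. As $n\to\infty$, the functions $n^{-\nu}Qe^{ink\cdot x}$ tend to zero weakly in $L^2$, but not in norm. So $Q$ does not have finite rank. ∎

Fix $(h_0,y_0)\in\mathcal Z$, and let $n=\dim\ker D_y\Phi$. Trigonometric polynomials are dense in $C^2$. By Lemma 6, there is an $(n+1)$-dimensional space $\mathcal F$ of them with $\mathcal F\cap S=\{0\}$. Let $\mathcal H$ be a closed complement of $\mathcal F$.

The derivative of $\Phi$ in the variables $(\mathcal F,y)$ still has closed range and an $n$-dimensional kernel. Compose $\Phi$ with the orthogonal projection onto that range, and apply the implicit function theorem. Every zero of $\Phi$ near $(h_0,y_0)$ then has its $h$-component in

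$$K=\{h_0+z+g(z,a):\ z\in\mathcal H,\ a\in\mathbb R^n,\ \|z\|\le\varepsilon,\ |a|\le\varepsilon\},$$

where $g$ is a $C^1$ map with values in $\mathcal F$.

The set $K$ is closed in $C^2$. It meets each translate of $\mathcal F$ in a $C^1$ image of a subset of $\mathbb R^n$, which is Lebesgue null. Since $\mathcal Z$ is a separable metric space, countably many such sets $K$ cover the logarithms of all exceptional profiles.

Each $K\cap C^\infty$ is closed and has empty interior in $C^\infty$. This proves (a).

For (b), choose $M$ with $\mathcal F\subset\operatorname{span}(e_1,\dots,e_M)$, and condition on $(\xi_j)_{j>M}$. By Fubini's theorem, the corresponding section of $K$ is null in $\mathbb R^M$. The vector $(\xi_1,\dots,\xi_M)$ has a density, so $\mathbb P(h\in K)=0$. ∎

### S6. Proof for Theorem 2(c)

Fix a smooth $r_*>0$. A Galilean change does not alter the profile, so it suffices to work near $(r_*,0)$ in

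$$\mathcal P=\Big\{(\varrho,V_0)\in C^\infty\times C^\infty:\ \varrho>0,\ \int\varrho V_0=0\Big\}.$$

For small $\eta>0$, let $\mathbb E$ be the space of $V$ with $e^{\eta t}V\in L^2(0,\infty;E_+)\cap H^1(0,\infty;E_-)$. Consider (4) with $V(0)=V_0$ and either of the choices

$$Y(t)=\int_0^tV\quad\text{(initial labels)},\qquad Y(t)=-\int_t^\infty V\quad\text{(final labels)}.$$

Both problems are analytic in $(\varrho,V_0,V)\in C^m\times H^m\times\mathbb E$ near $(r_*,0,0)$. There the derivative in $V$ is invertible, by (5). Each problem therefore has a unique small solution, which depends analytically on $(\varrho,V_0)$. Taking $W$ constant in (3) shows that $\Pi_\varrho V=0$ whenever $\Pi_\varrho V_0=0$.

Higher regularity follows from the translation argument of Ebin and Marsden [18]. By uniqueness, the solution map commutes with small spatial translations. Differentiating in the translation shows that, for smooth data, every spatial derivative of $V$ lies in $\mathbb E$ and depends continuously on the data in $C^\infty$. Thus $V$ decays exponentially in every $C^k$, and (4) gives smoothness in time. Since $Y$ is small in $C^1$, the pair $(X_\#\varrho,\,V\circ X^{-1})$ is a relaxing flock.

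With initial labels, this flock has initial data $(\varrho,V_0)$. With final labels, it has profile $\varrho$. Taking $\varrho=r_*$ and $V_0\neq0$ proves the last assertion of (c).

Using initial and final labels respectively, define

$$\Psi_+(\varrho,V_0)=\big(X(\infty)_\#\varrho,\ V_0\circ X(\infty)^{-1}\big),\qquad\Psi_-(\varrho,V_0)=\big(X(0)_\#\varrho,\ V_0\circ X(0)^{-1}\big).$$

Both maps are continuous near $(r_*,0)$ in $\mathcal P$, and both fix that point. Relabeling turns a small solution of one problem into a small solution of the other. By uniqueness, $\Psi_+$ and $\Psi_-$ are locally inverse to each other.

The map from initial data to profile is therefore a local homeomorphism followed by the projection $(\varrho,V_0)\mapsto\varrho$. This projection is open, because $(\varrho,\varrho V_0)$ are product coordinates on $\mathcal P$. The preimage of a meagre set under a continuous open map is meagre, so (c) follows from (a). ∎

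### S7. Counterexamples

**The condition on the profile.** Let $r$ depend only on $x_1$. Then $A_r^\alpha$ preserves functions of $x_1$, so it has an eigenfunction $g(x_1)$ with eigenvalue $\lambda>0$. The pair

$$\rho=r,\qquad u=e^{-\kappa\lambda t}\big(0,g(x_1),0,\dots,0\big)$$

satisfies $u\cdot\nabla u=0$ and $\nabla\cdot(\rho u)=0$. It is a relaxing flock with the same density as the flock at rest. For $r=1$ and $g=\sin x_1$ we have $\lambda=1$ for every $\alpha$. In that case, even the density and the velocity together do not determine $\alpha$.

**The mean velocity in Scenario 2.** Let $t_n=n\Delta$, and choose $c\ne0$ with $c\Delta\in(2\pi\mathbb Z)^d$. For any flock $(\rho,u)$, the boosted flock $\big(\rho(t,x-ct),\,u(t,x-ct)+c\big)$ has the same snapshots and a different velocity.
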